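\documentclass[submission,copyright,creativecommons]{eptcs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Img}{\mathit{Img}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hav}{\mathrm{hav}}
\newcommand{\win}{\mathsf{win}}

\title{Joint Actions Make Distributed Knowing How Exponentially More Succinct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Joint Actions Make Distributed Knowing How Exponentially More Succinct}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
We study how much joint actions contribute to distributed knowing how. We compare models by the groups that know how to reach a fixed goal, allowing auxiliary agents. Models without joint actions are polynomially equivalent to monotone circuits, and unrestricted models to nondeterministic circuits for monotone functions. For models with perfect information and individual actions, we determine the price of removing joint actions. If each agent has $m$ actions and the agents interact along graphs of treewidth $\tau$, the price is $m^{\tau+1}$, up to factors polynomial in the number of states and agents. The lower bound needs no complexity assumption, and it holds even if the replacement is a parity game or a stochastic mean-payoff game. It comes from a lower bound for monotone real circuits with contractive feedback.
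\end{abstract}

\section{Introduction}

In the logic of distributed knowing how of Liu and Wang \cite{DKH}, a group has three kinds of actions: its own atomic actions, those of its subgroups, and joint actions, in which disjoint subgroups act at once. The first two kinds fit the planning-based view of knowing how \cite{Wang2018,FHLW}, where one thing is done at a time. The third comes from the coalition-based view \cite{NT}. Wang and de Haan \cite{WdH} proved that model checking for this logic is $\Delta_2^p$-complete. Joint actions are the source of this complexity: the oracle in their algorithm guesses a joint action, and their reduction uses joint actions as truth assignments.

This raises the question whether joint actions are needed. One can always list them as new atomic actions, at exponential cost. A better translation might replace each of them by a protocol with many steps, exploiting new states, auxiliary agents and uncertainty. We prove, without any complexity assumption, that no polynomial translation exists. We ask only that the translation preserves \emph{which groups know how to reach one fixed goal from one fixed state}, and we do not ask that it is efficiently computable. Call a model \emph{sequential} if no two atomic actions can be executed together. Our results are as follows.

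\begin{enumerate}
\item Up to polynomial overhead, and with auxiliary agents allowed, sequential models describe the same families of groups as monotone circuits. Unrestricted models describe the same monotone families as nondeterministic circuits (Theorem~\ref{char}).
\item Consider models with perfect information and individual actions, the setting of the hardness proof in \cite{WdH}. Suppose that there are $n$ states and agents, at most $m$ actions per agent, and interaction graphs of treewidth at most $\tau$. Then there is an equivalent sequential model of size $O(n^5(m+1)^{\tau+1})$ (Theorem~\ref{upper}). For every single interaction graph, the exponent $\tau+1$ is optimal (Theorem~\ref{lower}). Hence a class of interaction graphs admits a polynomial translation iff its treewidth is bounded.
\item For fixed $k>j\ge1$ and $\varepsilon>0$, passing from $k$ simultaneous actions to $j$ can raise the size from $N$ to $N^{k/j-\varepsilon}$ (Corollary~\ref{hierarchy}). With $k$ agents that have two actions each, a model of size polynomial in $k$ can require sequential size $2^{(1-\varepsilon)k}$ (Theorem~\ref{expo}).
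\end{enumerate}

The first result is elementary. Together with Razborov's theorem \cite{Razborov}, it already gives a superpolynomial gap. The main work is in Theorem~\ref{network}, a lower bound for monotone circuits that have real values, minimum and maximum gates of unbounded fan-in, and cycles. It gives the exact exponents above. It also shows that Theorems~\ref{lower} and~\ref{expo} survive when the replacement is a parity game or a stochastic mean-payoff game.

The proof belongs to the approximation method \cite{Razborov,AB}. Earlier extensions of that method cover cyclic Boolean circuits \cite{Karchmer}, acyclic real circuits \cite{Pudlak,HC} and unbounded fan-in \cite{Jukna}. Closest to our argument are the lifting theorems \cite{GGKS,LMMPZ,dRV}, which turn width lower bounds into size lower bounds for acyclic circuits. We borrow their test inputs and, as in \cite{CKR,LMMPZ,dRV}, the use of robust sunflowers. Our addition is the treatment of real values on cycles: the approximators of all gates are obtained together, as a fixpoint, and a single ordering per gate controls both kinds of error. We know of no earlier lower bound for such circuits. The treewidth criterion is an unconditional counterpart of theorems of Grohe \cite{Grohe} and Marx \cite{Marx} on constraint satisfaction. The exponent $\tau+1$ is also known for monotone arithmetic circuits \cite{KPR}.

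\section{Preliminaries}

We use the models of \cite{DKH,WdH}, and all models are finite. A model $\M$ has a set $I$ of agents, a set $S$ of states, an equivalence relation $\sim_i$ on $S$ for each $i\in I$, a valuation $V$, and a set of atomic actions. Each atomic action $a$ has a transition relation $\xrightarrow{a}$ on $S$ and a nonempty group $\own(a)\subseteq I$ of owners. An action that belongs to several groups is treated as one copy for each. We write $[s]_G$ for the class of $s$ under $\bigcap_{i\in G}\sim_i$, and $\Img(s,a)=\{u\mid s\xrightarrow{a}u\}$.

A \emph{distributed action} of $G$ is a nonempty set $d$ of atomic actions whose owner groups are pairwise disjoint subsets of $G$. It is \emph{joint} if $|d|\ge2$. Put $\Img(s,d)=\bigcap_{a\in d}\Img(s,a)$, and call $d$ \emph{executable} at $s$ if this set is nonempty. By \cite[Proposition~14]{DKH}, these sets give the same transitions as the nested tuples of the original definition.

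A strategy of $G$ assigns to some classes $[s]_G$ a distributed action of $G$ that is executable throughout the class. The formula $Kh_Gp$ holds at $s$ if, for some strategy, every complete execution from $[s]_G$ is finite and ends in a class contained in $V(p)$. We need only the following characterization, which restates the correctness of the algorithm in \cite[Section~3]{WdH}.

\begin{lemma}\label{fix}
The states satisfying $Kh_Gp$ form the least set $W$ that contains $s$ whenever $[s]_G\subseteq V(p)$, and whenever some distributed action $d$ of $G$ satisfies $\emptyset\ne\Img(t,d)\subseteq W$ for all $t\in[s]_G$.
\end{lemma}

A \emph{representation} is a triple $\R=(\M,s_0,X)$ with $s_0\in S$ and $X\subseteq I$. The agents in $X$ are \emph{candidates}, and those in $H=I\setminus X$ are \emph{helpers}. It represents the family
\[
\F(\R)=\{G\subseteq X\mid \M,s_0\models Kh_{G\cup H}\,p\}.
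\]
This family is closed under supersets, and we identify it with a monotone Boolean function of the variables $X$. Two representations are \emph{equivalent} if they have the same candidates and the same family. Nothing else has to agree. In particular, our lower bounds apply to translations that keep the agents and preserve $Kh_Gp$ for every $G\subseteq I$.

A \emph{move} is a pair $(s,d)$ with $d$ executable at $s$. The \emph{width} of $\R$ is the largest $|d|$ in a move, and $\R$ is \emph{sequential} if its width is at most $1$. We use two measures:
\[
|\R|=|I|+|S|+\sum_a\bigl(|\own(a)|+|{\xrightarrow{a}}|\bigr),
\qquad
\mathrm{cost}(\R)=|S|+\text{the number of moves}.
\]
The \emph{size} $|\R|$ is polynomially related to the input length in \cite{WdH}. If $e_s$ atomic actions are executable at $s$ and the width is at most $j\ge 1$, then there are at most $e_s^j$ moves at $s$. Since $\sum_se_s$ is at most the number of transitions,
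\begin{equation}\label{costsize}
\mathrm{cost}(\R)\le|\R|^j .
\end{equation}

A representation is \emph{plain} if it has a helper, every $\sim_i$ is the identity, and every atomic action has a single owner. In a plain representation, an agent is \emph{active} at $s$ if it has an action executable at $s$, and the \emph{outcomes} at $s$ are the states reached by such actions. An agent \emph{controls} an outcome $u$ at $s$ if one of its actions is executable at $s$ and does not lead to $u$. The \emph{interaction graph} $\Gamma_s$ has the active agents as vertices, and two of them are adjacent if they control a common outcome.

Finally, a \emph{Boolean network} over $X$ consists of an input gate for each $x\in X$, and of AND and OR gates of any fan-in. One gate is the output. Cycles are allowed, and the network is evaluated by its least fixpoint. The empty AND is true and the empty OR is false. The size of a network is its number of gates plus its number of wires.

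\section{The Upper Bound}

We translate representations into networks and back. Then we refine the first translation using tree decompositions.

\subsection{Models and networks}

\begin{lemma}\label{tonetwork}
If $\R$ has cost $C$, then $\F(\R)$ is computed by a Boolean network with $O(|X|+C^2)$ gates, of which at most $2C$ are AND gates with at least one input. Its size is $O(C(|S|+|X|)+|S|^2|X|)$.
\end{lemma}

\begin{proof}
For $s,t\in S$, let $\mathsf{sep}(s,t)$ be true if some helper distinguishes $s$ from $t$, and otherwise the OR of the candidates that distinguish them. On input $G$, this gate is true iff $t\notin[s]_{G\cup H}$. For each move $(s,d)$ and each state $s$, respectively, put
\begin{align*}
\mathsf{good}(s,d)&=\bigwedge_{u\in\Img(s,d)}\win(u),\\
\mathsf{play}(s,d)&=\bigwedge_{a\in d,\ x\in X\cap\own(a)}x\ \wedge\ \bigwedge_{t\in S}\bigl(\mathsf{sep}(s,t)\vee\mathsf{good}(t,d)\bigr),\\
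\win(s)&=\Bigl(\bigwedge_{t\notin V(p)}\mathsf{sep}(s,t)\Bigr)\vee\bigvee_{(s,d)\text{ a move}}\mathsf{play}(s,d).
\end{align*}
Here $\mathsf{good}(t,d)$ is false if $(t,d)$ is not a move, and $\mathsf{play}(s,d)$ is a single AND gate. Every cycle passes through a gate $\win(s)$, and the operator induced on these gates is that of Lemma~\ref{fix}. So $\win(s_0)$ computes $\F(\R)$. There are two AND gates per move and one per state, and the other bounds can be read off the definitions.
\end{proof}

\begin{lemma}\label{tomodel}
A family computed by a Boolean network of size $L$ has a sequential plain representation of size $O(L)$ with one helper.
\end{lemma}

\begin{proof}
The states are the gates and a new state $s^\top$, with $V(p)=\{s^\top\}$. The initial state is the output. At an OR gate, the helper has one action for each child, leading to that child. At an AND gate, it has one action leading to all children, or to $s^\top$ if there are none. At the input gate $x$, candidate $x$ has an action leading to $s^\top$. At most one agent is active at each state, so the representation is sequential. By Lemma~\ref{fix}, the group $G\cup H$ knows how to reach $p$ from a gate iff that gate is true on input $G$.
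\end{proof}

\begin{theorem}\label{char}
For families $\F\subseteq2^X$ closed under supersets, the two quantities in each item are bounded by a polynomial in the other and $|X|$:
\begin{enumerate}
\item the least size of a sequential representation of $\F$, and of a monotone circuit for $\F$;
\item the least size of a representation of $\F$, and of a nondeterministic circuit for $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
A network with $L$ gates reaches its least fixpoint in $L$ rounds, so it unrolls into a monotone circuit of polynomial size. The first item now follows from \eqref{costsize} and Lemmas~\ref{tonetwork} and~\ref{tomodel}.

For the second item, membership in $\F(\R)$ is witnessed by a strategy, which has polynomial size and can be checked in polynomial time. Conversely, a nondeterministic circuit gives a CNF $\varphi$ of linear size, with variables $y_x$ for $x\in X$ and further variables, such that $Y\in\F$ iff some satisfying assignment has $Y=\{x\mid y_x\text{ is true}\}$. As in \cite{GS}, we guess a subset of the input, and we check the guess with the clause gadget of \cite{WdH}.

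The states are $s_0$, the goal state $s^\top$, a dead end for each clause, and a state $r_x$ for each $x\in X$. From $r_x$, only candidate $x$ can act, and its action leads to $s^\top$. Each variable has a helper with two actions, one for each truth value. Such an action leads from $s_0$ to $s^\top$, to the clauses that it does not satisfy, and to all $r_x$, except that setting $y_x$ to false omits $r_x$. The moves at $s_0$ are thus partial assignments. One of them succeeds for $G$ iff it satisfies all clauses and falsifies $y_x$ for every $x\notin G$. Such a move exists iff some $Y\subseteq G$ is in $\F$, that is, iff $G\in\F$.
\end{proof}

Tardos \cite{Tardos} gave a monotone function in $\mathsf P$ that needs monotone circuits of size $2^{|X|^{\Omega(1)}}$. By Theorem~\ref{char}, joint actions can therefore save exponentially even when the family itself is easy to decide.

\subsection{Complexity}

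Listing all moves gives the following bound.

\begin{lemma}\label{listing}
Fix $k\ge2$. A representation of width $k$ and size $N$ has an equivalent sequential one of size $O(N^{k+1})$. If it is plain, then size $O(N^k)$ suffices.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{costsize} and Lemmas~\ref{tonetwork} and~\ref{tomodel}. In the plain case the gates $\mathsf{sep}$ can be dropped, and a move $(s,d)$ needs $O(k+|\Img(s,d)|)$ wires. A move together with one of its outcomes is determined by one transition and at most $k-1$ further actions, so $\sum_{(s,d)}|\Img(s,d)|\le N^k$.
\end{proof}

When few agents interact, the standard dynamic programming for constraints \cite{Freuder} does better.

\begin{theorem}\label{upper}
Let $\R$ be plain, with $|S|+|I|=n$ and at most $m$ actions per agent. If all its interaction graphs have treewidth at most $\tau$, then $\R$ has an equivalent sequential representation of size $O(n^5(m+1)^{\tau+1})$.
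\end{theorem}

\begin{proof}
By Lemma~\ref{tomodel}, it suffices to build a network. Let $\win(s)$ be true for $s\in V(p)$, and fix $s\notin V(p)$. A \emph{choice} $\chi$ gives each agent active at $s$ either one of its actions executable at $s$ or the value \emph{idle}. An outcome \emph{survives} $\chi$ if every chosen action leads to it. This depends only on the agents that control the outcome.

An \emph{anchor} is a pair $(i_0,u_0)$ of an active agent and an outcome. A choice \emph{respects} it if $i_0$ is not idle and every chosen action leads to $u_0$. This is a condition on each agent separately. The moves at $s$ are exactly the choices that respect some anchor, and the image of a move is its set of surviving outcomes.

Take a rooted tree decomposition of $\Gamma_s$ with at most $n$ bags, each of size at most $\tau+1$. The agents controlling an outcome form a clique, so we can assign each outcome to a bag containing all of them. For each anchor, each bag $B$, and each choice $\chi$ on $B$ respecting the anchor, create an AND gate with the following inputs:
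\begin{itemize}
\item every candidate in $B$ that is not idle under $\chi$;
\item $\win(u)$ for every outcome $u$ that is assigned to $B$ and survives $\chi$;
\item for every child $B'$ of $B$, the OR of those gates for $B'$ and the same anchor whose choices agree with $\chi$ on $B\cap B'$.
\end{itemize}
The OR gates are shared: for each anchor, there is one per child $B'$ and choice on $B\cap B'$. Let $\win(s)$ be the OR of all gates for the root bag.

By induction on the tree, the gate for $B$ and $\chi$ is true iff $\chi$ extends to a choice on the subtree below $B$ that respects the anchor and meets the first two requirements in each bag of that subtree. So $\win(s)$ is true iff $G\cup H$ has a move at $s$ with all outcomes winning. By Lemma~\ref{fix}, the network computes $\F(\R)$. Counting states, anchors and bags, there are at most $n^4(m+1)^{\tau+1}$ AND gates, and each accounts for $O(n)$ wires.
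\end{proof}

\section{The Lower Bound}

The lower bound also applies to a second kind of description. A \emph{game over $X$} is a finite turn-based game with Max vertices, Min vertices, chance vertices with two successors, a start vertex, and edge rewards in $[0,1]$. Rewards and probabilities are arbitrary reals. In addition, there is a terminal for each $x\in X$. When the game is played for $G\subseteq X$, this terminal pays $1$ forever if $x\in G$, and $0$ forever otherwise. The game \emph{represents} $\F$ if there is a threshold $\theta$ such that its expected limit-average value exceeds $\theta$ exactly for the groups $G\in\F$. Its \emph{cost} is its number of vertices. These games include simple stochastic games \cite{Condon}. They also include parity games, by the usual conversion of priorities into rewards \cite{Jurdzinski}, which keeps the vertices.

\subsection{The reduction}

Let $\Gamma=(U,E)$ be a graph, let $q=2^\ell$ with $\ell\ge1$, and identify $[q]$ with $\{0,1\}^\ell$. Put
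\[
X=\{(e,\sigma)\mid e\in E,\ \sigma\in[q]^e\},
\qquad
G_\alpha=\{(e,\alpha|_e)\mid e\in E\}\quad\text{for }\alpha\in[q]^U .
\]
Let $\F_{\Gamma,q}$ consist of the groups that contain some $G_\alpha$. An assignment $\alpha$ is a string of bits indexed by $U\times[\ell]$. Given a partition $\Pi$ of $U\times[\ell]$ into blocks, we define a plain representation $\R_{\Gamma,q,\Pi}$.

\begin{itemize}
\item The states are $s_0$, $s^\top$, and $r_x$ for $x\in X$, with $V(p)=\{s^\top\}$.
\item Candidate $x$ has one action, whose only transition goes from $r_x$ to $s^\top$.
\item Each block of $\Pi$ is a helper, with one action for each setting of its bits. The action is executable only at $s_0$. It leads to $s^\top$ and to those $r_{(e,\sigma)}$ for which $\sigma$ agrees with the setting on all bits that they have in common.
\end{itemize}

\subsection{Examples}

Let $\Gamma$ be a triangle, with one block per vertex. Three doctors each prescribe one of $q$ drugs. Each pair of drugs from two different doctors may cause its own side effect, which only one specialist can treat. The specialists are the candidates. A team knows how to cure the patient iff its specialists can treat the three side effects of some prescription. The model has $O(q^2)$ states and $O(q^3)$ moves. Theorem~\ref{network} will imply that every equivalent representation has cost $\Omega(q^3/\log^4q)$.

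Now let $\Gamma$ be a path with $k$ vertices. There are more than $q^k$ moves, but the doctors can be simulated one after another, since each state needs to remember only two drugs. By Theorem~\ref{upper}, there is a sequential representation of size polynomial in $k$ and $q$.

\subsection{Correctness}

\begin{lemma}\label{reduction}
$\F(\R_{\Gamma,q,\Pi})=\F_{\Gamma,q}$.
\end{lemma}

\begin{proof}
The group $G\cup H$ knows how to reach $p$ from $r_x$ iff $x\in G$. If all helpers act, they specify an assignment $\alpha$, and the outcomes are $s^\top$ and the $r_x$ with $x\in G_\alpha$. This move succeeds iff $G_\alpha\subseteq G$. A successful move in which some helpers are idle can be completed to one in which all act, since this only removes outcomes and keeps $s^\top$.
\end{proof}

We treat representations and games together. A \emph{contraction network} over $X$ has an input gate for each $x\in X$, and further gates that may form cycles. One gate is the output. Each further gate $g$ computes a value $F_g(\xi)$ from the vector $\xi$ of all gate values, in one of three ways:
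\[
F_g(\xi)=\max_{h}f_{gh}(\xi_h),\qquad
F_g(\xi)=\min_{h}f_{gh}(\xi_h),\qquad
F_g(\xi)=f_g(\xi_h,\xi_{h'}).
\]
In the first two forms, $h$ ranges over a nonempty set of children. We speak of \emph{max-gates}, \emph{min-gates} and \emph{binary gates}. All functions $f$ have arguments and values in $[0,1]$. They are nondecreasing in each argument, and they are $\gamma$-Lipschitz in the maximum norm, for a common $\gamma<1$.

For $G\subseteq X$, give input $x$ the value $1$ if $x\in G$ and $0$ otherwise. The network then has a unique fixpoint $\val^G$, and iteration converges to it from any starting vector. The network \emph{separates} $\F$ if there is a $\theta$ such that $\val^G_{\mathrm{out}}>\theta$ iff $G\in\F$.

\begin{lemma}\label{tocontraction}
If $\F_{\Gamma,q}$ has a representation or a game of cost $C$, and $E\ne\emptyset$, then it is separated by a contraction network with $O(|X|+C^2)$ gates, of which at most $2C$ are min-gates or binary gates.
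\end{lemma}

\begin{proof}
For a representation, take the network of Lemma~\ref{tonetwork}. Replace OR by $\frac12\max$ and AND by $\frac12\min$, and let constants be max-gates with a constant function. Iteration from $0$ shows that a gate has a positive value iff it is true in the least fixpoint. So $\theta=0$ works.

For a game, use one gate per vertex, with the terminals as inputs. An edge with reward $b$ to a vertex $h$ contributes $(1-\gamma)b+\gamma\xi_h$, and each vertex takes the maximum, minimum or weighted average of its contributions. The fixpoint is the normalized discounted value. As $\gamma\to1$, it tends to the limit-average value \cite{LL}. There are finitely many groups, and every member of the family has a larger value than every non-member. This remains true for $\gamma$ close enough to $1$.
\end{proof}

We also need groups outside $\F_{\Gamma,q}$ that look locally like members. They come from constraint systems that are unsatisfiable but locally consistent. A \emph{$w$-template} on $\Gamma$ consists of a set $Q$ of $c\ge2$ colours, a set $R_e\subseteq Q^e$ for each edge $e$, and a nonempty set $\Z$ of partial colourings of $U$ with domains of size at most $w$, such that:
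\begin{itemize}
\item[(T1)] no colouring $z\in Q^U$ has $z|_e\in R_e$ for all edges $e$;
\item[(T2)] every $z\in\Z$ has $z|_e\in R_e$ for all edges $e\subseteq\dom(z)$;
\item[(T3)] $\Z$ is closed under restriction;
\item[(T4)] every $z\in\Z$ extends within $\Z$ to each $D\supseteq\dom(z)$ with $|D|\le w$.
\end{itemize}
The second part of the next lemma is the parity construction of Atserias, Bulatov and Dalmau \cite{ABD}. We include its short proof.

\begin{lemma}\label{templates}
For $\nu\ge3$, the complete graph $K_\nu$ has a $(\nu-1)$-template with $\nu-1$ colours. Every graph of treewidth at least $w\ge 1$ without isolated vertices has a $w$-template.
\end{lemma}

\begin{proof}
For $K_\nu$, let each $R_e$ require distinct colours, and let $\Z$ consist of the injective partial colourings.

For the second part we use the theorem of Seymour and Thomas \cite{ST}. It assigns to each $D\subseteq U$ with $|D|\le w$ a component $\hav(D)$ of $\Gamma-D$, such that $\hav(D')\subseteq\hav(D)$ whenever $D\subseteq D'$. Fix $v_0\in\hav(\emptyset)$, and let $Q=\mathbb F_2^E$. For $\phi\in\mathbb F_2^E$, put $\partial\phi(v)=\sum_{e\ni v}\phi(e)$. Let $R_e$ require that the colours of the two endpoints agree in coordinate $e$, and that the colour $z_v$ of each endpoint $v$ satisfies $\partial z_v(v)=\mathbf 1_{v_0}(v)$. For a colouring satisfying all constraints, summing these equations over $v\in U$ counts each edge twice and gives $0=1$. So (T1) holds.

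A colouring $z$ with domain $D$ is in $\Z$ if there are $u\in\hav(D)$ and $\phi\in\mathbb F_2^E$ such that $\partial\phi=\mathbf 1_{v_0}+\mathbf 1_u$, and each $z_v$ agrees with $\phi$ on the edges at $v$. The empty colouring qualifies, with $u=v_0$ and $\phi=0$. Property (T2) holds since $u\notin D$, and (T3) follows from the nesting of the components. For (T4), let $D'\supseteq D$ and pick $u'\in\hav(D')$. Add to $\phi$ a path from $u$ to $u'$ inside $\hav(D)$. This changes no edge at $D$. Now give every vertex of $D'\setminus D$ the new $\phi$ as its colour.
\end{proof}

\subsection{Contraction networks}

We now prove the main technical result.

\begin{theorem}\label{network}
Let $\Gamma$ have $\nu$ vertices and a $w$-template with $c$ colours, where $w\ge2$. A contraction network with $L$ gates that separates $\F_{\Gamma,q}$ has at least
\[
\frac{q^{w+1}}{2\,(2\nu r)^{2w}}
\]
min-gates and binary gates in total. Here $r=O\bigl(c\,(\log L+w\log(c\nu q))\bigr)$, with an absolute implied constant.
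\end{theorem}

We use the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ}, in the form given in \cite[Theorem~3]{BCW}. The case $s=1$ is elementary.

\begin{lemma}\label{spread}
There is a constant $B\ge1$ such that the following holds for $s\ge1$, $0<\mu,\delta\le\frac12$ and $r\ge B\mu^{-1}\log(s/\delta)$. Suppose that a family has at least $r^s$ members, all of size $s$, and that every nonempty set $T$ is contained in at most $r^{s-|T|}$ members. Then a random set, containing each element independently with probability $\mu$, includes a member with probability at least $1-\delta$.
\end{lemma}

Fix the template and the network, with threshold $\theta$. Put
\[
\delta=\frac{1}{2L\,c^w(\nu q+1)^w},\qquad r=\lceil Bc\log(w/\delta)\rceil .
\]
A \emph{term} is a partial function from $U$ to $[q]$ with a domain of size at most $w$. We view it as a subset of $U\times[q]$. There are at most $(\nu q+1)^w$ terms.

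Let $y\colon U\times[q]\to Q$ be uniformly random. For a partial function $\rho$, write $y[\rho]$ for the colouring $v\mapsto y(v,\rho(v))$, and put
\[
G^y=\{(e,\sigma)\in X\mid y[\sigma]\in R_e\}.
\]
By (T1), $G^y\notin\F_{\Gamma,q}$ for every $y$. We say that $y$ \emph{accepts} a term $\rho$ if $y[\rho]\in\Z$. By (T3) and (T4), every term is accepted with probability at least $c^{-w}$, and subterms of accepted terms are accepted.

A set $\mathcal S$ of terms \emph{covers} a term $\rho$ if
\[
\Pr[\,y\text{ accepts }\rho\text{ but no member of }\mathcal S\,]\le\delta .
\]
Covers are nonempty, since $\delta<c^{-w}$, and supersets of covers are covers. A function $\beta$ from terms to $[0,1]$ is \emph{closed} if $\beta(\rho)\ge\min_{\pi\in\mathcal S}\beta(\pi)$ whenever $\mathcal S$ covers $\rho$. A term is covered by any one of its subterms, so closed functions are nondecreasing under inclusion. The constant $1$ is closed, and so are pointwise infima of closed functions. Hence every $\beta$ has a least closed majorant $\cl(\beta)$, and the operator $\cl$ is monotone.

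Given an ordering of the terms, call $\pi\supseteq\rho$ \emph{primitive over $\rho$} if no $\kappa$ with $\rho\subseteq\kappa\subsetneq\pi$ precedes $\pi$.

\begin{lemma}\label{ordering}
For every $\beta$ there is an ordering of the terms such that:
\begin{enumerate}
\item $\cl(\beta)$ is nonincreasing along the ordering;
\item $\cl(\beta)(\rho)=\beta(\rho)$ unless $\rho$ is covered by its predecessors;
\item for every term $\rho$ and every $s\ge0$, at most $(\nu r)^s$ terms of size $|\rho|+s$ are primitive over $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list the terms one at a time and give each a value.
\begin{itemize}
\item[(a)] If some unlisted term is covered by the listed ones, list such a term of least size, and give it the value of the previous term.
\item[(b)] Otherwise, list an unlisted term with the largest $\beta$, and give it its $\beta$-value.
\end{itemize}
The first step uses (b). The latest value is always at least $\beta(\rho)$ for all unlisted $\rho$. So the values are nonincreasing and majorize $\beta$. By induction along the list, they are at most the values of any closed majorant of $\beta$. They are also closed. Indeed, suppose that $\mathcal S$ covers $\rho$. Once all of $\mathcal S$ is listed, only (a) is used until $\rho$ is listed, so the value does not drop in between. The values are therefore those of $\cl(\beta)$, which proves the first two items.

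For the third item, fix $\rho$ and a set $D\supseteq\dom(\rho)$ with $|D|\le w$. Let $\mathcal P$ be the set of terms with domain $D$ that are primitive over $\rho$. We claim that every $\kappa\supseteq\rho$ with $\dom(\kappa)\subseteq D$ is contained in at most $r^{|D|-|\kappa|}$ members of $\mathcal P$. Taking $\kappa=\rho$, and summing over the at most $\nu^s$ sets $D$ of size $|\rho|+s$, then proves the item.

Suppose that the claim fails. Insert the members of $\mathcal P$ in the order of the list, and let $\pi$ be the first whose insertion violates the bound for some $\kappa$. Then $\kappa\subseteq\pi$. Moreover $\kappa\ne\pi$, since a term with domain $D$ is contained in at most one member. Put $s'=|D|-|\kappa|\ge1$, and let $\mathcal S$ consist of the earlier members of $\mathcal P$ that contain $\kappa$. By the choice of $\pi$, there are exactly $r^{s'}$ of them, and the sets $\pi'\setminus\kappa$ with $\pi'\in\mathcal S$ satisfy the hypothesis of Lemma~\ref{spread}.

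Condition on $y[\kappa]=z$, for some $z\in\Z$. By (T4), extend $z$ to $z'\in\Z$ with domain $D$. The pairs $(v,i)$ with $v\in D\setminus\dom(\kappa)$ and $y(v,i)=z'(v)$ form a random set with independent inclusion probability $1/c$. With probability at least $1-\delta$, this set includes some $\pi'\setminus\kappa$ with $\pi'\in\mathcal S$. In that case $y[\pi']=z'$, so $y$ accepts $\pi'$. Thus $\mathcal S$ covers $\kappa$.

When $\pi$ was listed, the smaller term $\kappa$ was therefore covered by the listed terms. By (a), it had already been listed. This contradicts the primitivity of $\pi$ over $\rho$.
\end{proof}

We next give each gate $g$ a function $\lambda_g$ from terms to $[0,1]$. Write $\lambda(\rho)$ for the vector of all $\lambda_g(\rho)$. For an input gate $g=(e,\sigma)$, let $\beta_g(\rho)$ be $1$ if $\sigma\subseteq\rho$ and $0$ otherwise. For every other gate, let $\beta_g(\rho)=F_g(\lambda(\rho))$. The map $\lambda\mapsto(\cl(\beta_g))_g$ is monotone. By the Knaster--Tarski theorem, we can fix $\lambda$ such that
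\[
\lambda_g=\cl(\beta_g)\quad\text{for all gates }g.
\]
For each $g$, fix the ordering that Lemma~\ref{ordering} gives for $\beta_g$, and call it the \emph{$g$-ordering}.

The next lemma uses the groups outside the family. The orderings belong to the fixpoint itself, so each pair of a gate and a term is charged only once, however often a computation runs around a cycle.

\begin{lemma}\label{negative}
$\lambda_{\mathrm{out}}(\rho)\le\theta$ for every term $\rho$.
\end{lemma}

\begin{proof}
Call $y$ \emph{faithful} if, for every gate $g$, the first accepted term in the $g$-ordering is not covered by its predecessors. A fixed term that is covered by its predecessors is the first accepted one with probability at most $\delta$. So $y$ is unfaithful with probability at most $L(\nu q+1)^w\delta<c^{-w}$. Hence some faithful $y$ accepts $\rho$. Fix this $y$, and put $\xi=\val^{G^y}$.

Let $\Delta$ be the maximum of $\lambda_g(\kappa)-\xi_g$ over all gates $g$ and accepted terms $\kappa$. Suppose that $\Delta>0$, and choose a gate $g$ at which it is attained. By the first item of Lemma~\ref{ordering}, it is attained at the first accepted term $\kappa$ in the $g$-ordering. By faithfulness and the second item, $\lambda_g(\kappa)=\beta_g(\kappa)$.

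If $g=(e,\sigma)$ is an input, then $\Delta>0$ forces $\sigma\subseteq\kappa$. By (T2), $(e,\sigma)\in G^y$, so $\xi_g=1$, a contradiction. For any other gate, we have $\lambda_h(\kappa)\le\xi_h+\Delta$ for all $h$. Since $F_g$ is monotone and $\gamma$-Lipschitz,
\[
\Delta=F_g(\lambda(\kappa))-F_g(\xi)\le\gamma\Delta,
\]
again a contradiction. So $\Delta\le0$. As $G^y\notin\F_{\Gamma,q}$, we obtain $\lambda_{\mathrm{out}}(\rho)\le\xi_{\mathrm{out}}\le\theta$.
\end{proof}

We turn to the members of the family. For $\alpha\in[q]^U$, put
\[
\hat\lambda_g(\alpha)=\max\{\lambda_g(\rho)\mid\rho\subseteq\alpha\text{ is a term}\}.
\]
Let $\pi_g(\alpha)$ be the first term contained in $\alpha$ in the $g$-ordering. It attains this maximum, and it is primitive over $\emptyset$. By Lemma~\ref{ordering}, the number of possible terms $\pi_g(\alpha)$ for a given $g$ is at most $\sum_{s\le w}(\nu r)^s\le(2\nu r)^w$. Call $\alpha$ \emph{bad} for a non-input gate $g$ if $\hat\lambda_g(\alpha)<F_g(\hat\lambda(\alpha))$.

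\begin{lemma}\label{positive}
Every $\alpha$ is bad for some min-gate or binary gate.
\end{lemma}

\begin{proof}
No $\alpha$ is bad for a max-gate $g$. Indeed, for every child $h$,
\[
\hat\lambda_g(\alpha)\ge\beta_g(\pi_h(\alpha))\ge f_{gh}(\hat\lambda_h(\alpha)).
\]
If $g=(e,\sigma)$ is an input in $G_\alpha$, then $\sigma\subseteq\alpha$ is a term, since $w\ge2$. So $\hat\lambda_g(\alpha)=1$.

Suppose that $\alpha$ is bad for no gate. Then one round of the network on input $G_\alpha$ does not increase any coordinate of $\hat\lambda(\alpha)$. Iterating gives $\hat\lambda(\alpha)\ge\val^{G_\alpha}$. Since $G_\alpha\in\F_{\Gamma,q}$, we get $\hat\lambda_{\mathrm{out}}(\alpha)>\theta$, contrary to Lemma~\ref{negative}.
\end{proof}

\begin{lemma}\label{fewbad}
For each min-gate or binary gate $g$, the fraction of assignments that are bad for $g$ is at most $2(2\nu r)^{2w}q^{-(w+1)}$.
\end{lemma}

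\begin{proof}
It suffices to find $2(2\nu r)^{2w}$ partial assignments, each of size greater than $w$, such that every bad $\alpha$ extends one of them.

Let $g$ be binary, with children $h$ and $h'$, and put $\kappa=\pi_h(\alpha)\cup\pi_{h'}(\alpha)$. If $|\kappa|\le w$, then
\[
\hat\lambda_g(\alpha)\ge f_g(\lambda_h(\kappa),\lambda_{h'}(\kappa))\ge f_g(\hat\lambda_h(\alpha),\hat\lambda_{h'}(\alpha)),
\]
so $\alpha$ is not bad. There are at most $(2\nu r)^{2w}$ possible unions $\kappa$, which settles this case.

Let $g$ be a min-gate. For each term $\rho$, fix a child $h(\rho)$ minimizing $f_{gh}(\lambda_h(\rho))$. This child does not depend on $\alpha$. If $\alpha$ is bad and $\rho\subseteq\alpha$, then for $h=h(\rho)$ we have
\[
f_{gh}(\lambda_h(\rho))=\beta_g(\rho)\le\hat\lambda_g(\alpha)<f_{gh}(\hat\lambda_h(\alpha)),
\]
and therefore $\lambda_h(\rho)<\hat\lambda_h(\alpha)$.

Starting from $\rho=\emptyset$, repeat the following step with $h=h(\rho)$. If $|\rho\cup\pi_h(\alpha)|>w$, stop and output this union. Otherwise, the union is a term whose $\lambda_h$-value exceeds that of $\rho$, so it precedes $\rho$ in the $h$-ordering. Replace $\rho$ by the first term $\rho'$ in that ordering with $\rho\subseteq\rho'\subseteq\alpha$. Then $\rho'\ne\rho$, and $\rho'$ is primitive over $\rho$. The size of $\rho$ increases, so the process stops.

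Given $\rho$, a step that adds $s$ vertices has at most $(\nu r)^s$ possible results. An integer $s$ has at most $2^s$ compositions, so the last $\rho$ has at most $\sum_{s\le w}(2\nu r)^s\le2(2\nu r)^w$ possible values. Given the last $\rho$, there are at most $(2\nu r)^w$ possible outputs. Every output is contained in $\alpha$ and has size greater than $w$.
\end{proof}

Theorem~\ref{network} follows from Lemmas~\ref{positive} and~\ref{fewbad} by a union bound.

\subsection{Complexity}

\begin{theorem}\label{lower}
Fix a nonempty graph $\Gamma$ of treewidth $\tau$, and fix $\varepsilon>0$. For infinitely many $m$, there is a plain representation $\R$ with at most $m$ actions per agent, at most $m^\varepsilon$ states and agents, and size at most $m^{1+\varepsilon}$, such that:
\begin{enumerate}
\item $\Gamma_{s_0}$ is isomorphic to $\Gamma$, and at most one agent is active at every other state;
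\item every representation and every game for $\F(\R)$ has cost at least $m^{\tau+1}/(\log m)^{O(1)}$.
\end{enumerate}
The implied constant depends only on $\Gamma$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Choose an integer $t\ge3$ with $2/t<\varepsilon$. Obtain $\Gamma'$ from $\Gamma$ by replacing each vertex $v$ with a clique $\{v\}\times[t]$, and joining two cliques completely when their vertices are adjacent. Put $w=t(\tau+1)-1$.

The treewidth of $\Gamma'$ is at least $w$. To see this, take a tree decomposition of $\Gamma'$, and replace each bag by the set of those $v$ whose whole clique it contains. Every clique of $\Gamma'$ lies in some bag, and an intersection of subtrees is a subtree. So the result is a tree decomposition of $\Gamma$. One of its bags has at least $\tau+1$ vertices, and the original bag had at least $t(\tau+1)$. By Lemma~\ref{templates}, $\Gamma'$ has a $w$-template.

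Let $\Pi$ have one block for each $v$, containing the bits of $\{v\}\times[t]$, and let $\R=\R_{\Gamma',q,\Pi}$. Each helper has $m=q^t$ actions. There are $O(q^2)=O(m^{2/t})$ states and agents, and the size is $O(m^{1+2/t})$. The helper $v$ controls $r_{(e,\sigma)}$ iff $e$ meets $\{v\}\times[t]$, and no helper controls $s^\top$. This gives the first item.

By Lemma~\ref{reduction}, $\F(\R)=\F_{\Gamma',q}$. Consider a representation or game for this family, of cost $C$. We may assume that $C\le q^{w+1}=m^{\tau+1}$. Lemma~\ref{tocontraction} then gives a network with $q^{O(1)}$ gates, so $r=O(\log q)$ in Theorem~\ref{network}. Hence $2C\ge q^{w+1}/O(\log q)^{2w}$.
\end{proof}

Since $\varepsilon$ is arbitrary, the bound in Theorem~\ref{upper} cannot be replaced by $n^{O(1)}m^{\tau+1-\eta}$, for any graph and any $\eta>0$. Applying Theorem~\ref{lower} to complete graphs separates all widths from each other.

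\begin{corollary}\label{hierarchy}
Fix $k>j\ge1$ and $\varepsilon>0$. There are plain representations of width $k$ and arbitrarily large size $N$ for which every equivalent representation of width at most $j$ has size at least $N^{k/j-\varepsilon}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{lower} to $K_k$, with a sufficiently small parameter $\varepsilon'$. Then $N\le m^{1+\varepsilon'}$. By \eqref{costsize}, an equivalent representation of width at most $j$ and size $N'$ satisfies $(N')^j\ge m^k/(\log m)^{O(1)}$.
\end{proof}

For $j=1$, this matches the bound for plain representations in Lemma~\ref{listing}. We next let the number of helpers grow and give each only two actions, as in the reduction of \cite{WdH}.

\begin{theorem}\label{expo}
Fix $0<\varepsilon<1$. For infinitely many $k$, there is a plain representation $\R$ of size $k^{O(1/\varepsilon)}$, with $k$ helpers and at most two actions per agent, such that every representation and every game for $\F(\R)$ has cost at least $2^{(1-\varepsilon)k}$. In particular, every equivalent sequential representation has at least this size.
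\end{theorem}

\begin{proof}
Take $\Gamma=K_\nu$ and $\ell=\lceil(7/\varepsilon)\log_2\nu\rceil$, so that $\nu^7\le q^\varepsilon$. Let every block of $\Pi$ be a single bit. Then $k=\nu\ell$ and $2^k=q^\nu$, and $\R=\R_{\Gamma,q,\Pi}$ has size $O(k\nu^2q^2)=k^{O(1/\varepsilon)}$.

Suppose that a representation or game for its family has cost $C\le q^\nu$. Apply Lemma~\ref{tocontraction} and Theorem~\ref{network}, using the first template of Lemma~\ref{templates}. Here $c=w=\nu-1$ and $\log L=O(\nu\log q)$, so $r=O(\nu^2\log q)$. For large $\nu$, this gives $2\nu r\le\nu^{13/4}$. Therefore
\[
C\ge\frac{q^\nu}{4\,\nu^{13\nu/2}}\ge\frac{q^\nu}{\nu^{7\nu}}\ge q^{(1-\varepsilon)\nu}=2^{(1-\varepsilon)k}.
\]
The last assertion follows from \eqref{costsize}.
\end{proof}

These families are disjunctions of $2^k$ conjunctions, so the exponent cannot be improved beyond $k$ for them. Finally, the upper and lower bounds combine into a classification.

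\begin{corollary}
Let $\mathcal G$ be any class of graphs. Consider the plain representations whose interaction graphs are isomorphic to subgraphs of members of $\mathcal G$. They have equivalent sequential representations of polynomial size iff $\mathcal G$ has bounded treewidth.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{upper}. For the other, suppose that the treewidth is unbounded, and let $b$ be any exponent. Apply Theorem~\ref{lower}, with $\varepsilon=1$, to a member of treewidth at least $2b$. This gives representations of size $N\le m^2$ whose sequential equivalents have size at least $m^{2b+1}/(\log m)^{O(1)}$, which is not $O(N^b)$.
\end{proof}

\section{Conclusion and Future Work}

Joint actions cannot be removed from distributed knowing how at polynomial cost, even if only one goal has to be preserved. For models with perfect information and individual actions, the treewidth of the interaction graphs gives the exact exponent. Our lower bounds concern the size of descriptions, and they imply no lower bound on running time. Two questions remain. The first is which parameter replaces treewidth under imperfect information, where an action must be executable at many states at once. The second is whether the exponent $k/j$ in Corollary~\ref{hierarchy} is optimal for all $j$.

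\end{document}
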